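# The Price of Doubt in Bayesian Regression Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian regression game, a learner who does not know the adversary's costs plays an equilibrium against a prior, in the hope of obtaining a robust model. We ask how much this loses when the adversary responds to whichever model is deployed. We compare the cost reduction of the best linear model with that of the best equilibrium under optimally tuned regularization. For the zero target and identically distributed costs, the ratio is 1 when the cost is known. When the adversary is active with probability $p\in(0,1)$, the worst-case ratio for $m$ features is exactly $\left(\frac{1+p}{1-p}\right)^{2(m-1)}$. For condition number $K$, it lies between $K^p/22$ and $K^p$. Both lower bounds are witnessed by ordinary ridge regression, which ignores the adversary. We characterize the priors for which the ratio is bounded over all data, and prove an additive bound of optimal order for arbitrary targets and priors.

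## 1. Introduction

When test data are produced by someone with a stake in the predictions, learning becomes a game. Brückner et al. (2012) study Nash equilibria of such games under complete information. Großhans et al. (2013) introduce the *Bayesian regression game*, in which the learner holds only a prior over the adversary's costs. Their aim is to make the learner more robust. They prove that an equilibrium exists and give a condition for uniqueness, which Guo et al. (2021) extend to other convex losses.

An equilibrium model is optimal against the attack that is aimed at it. A different model would attract a different attack, so this says little about whether the equilibrium is a good model to deploy. The best model against a responsive adversary is the *Stackelberg* model (Brückner & Scheffer, 2011), which can be computed for squared losses and a known cost (Bishop et al., 2020; Wang et al., 2022). Guo et al. (2021) propose minimizing the Stackelberg objective as a way of computing Bayesian equilibria. We will see that its minimizer can be far better than every equilibrium.

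Gaps of this kind are known in other models. Perdomo et al. (2020) show that performatively stable models, which correspond to our equilibria, are nearly optimal when the distribution shift is weak relative to the strong convexity of the loss. Miller et al. (2021) show that stable models can otherwise be very poor. Frankel & Kartik (2022) and Ball (2025) show that, when agents differ in their ability to manipulate, committing to underweight manipulable features improves on equilibrium. Kabra & Patel (2024) close the gap in a scalar example by a ridge penalty, and leave open how far regularization can go. Cyffers et al. (2026) optimize the penalty under weak label shifts. We take the idea that regularization can substitute for commitment from these works. To our knowledge, the worst-case gap that remains after tuning has not been determined in any multivariate model of this kind.

Here we determine it for the Bayesian regression game, in the setting of the experiments of Großhans et al. (2013). The gap vanishes when the adversary's cost is known, so we call it the *price of doubt*. Let $c$ denote the adversary's cost weight; an adversary with $c=0$ is passive. Our results cover every prior with a finite mean.

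| Prior | Worst-case price with $m\ge2$ features |
|---|---|
| One-point prior | $1$ |
| $\Pr(c\le t)=O(\sqrt t)$ as $t\to0$ | bounded independently of $m$ |
| $\Pr(c>0)=p\in(0,1)$ | exactly $\left(\frac{1+p}{1-p}\right)^{2(m-1)}$ |
| Any other prior | infinite |

For example, with 200 features and a 1% chance of attack, there are data on which ridge regression explains more than 98% of the squared labels while every equilibrium explains less than 0.04%. Such data must be extremely ill-conditioned, because the price never exceeds $K^p$.

We fix the players and their costs in Section 2 and describe all equilibria in Section 3. Section 4 proves the upper bounds. Section 5 shows that they are tight and classifies the priors. Section 6 treats arbitrary targets and instance-specific priors, and Section 7 concludes.

## 2. Players and Cost Functions

The data are a matrix $X\in\mathbb R^{n\times m}$ with rows $x_i^\top$, labels $y\in\mathbb R^n$, and the data generator's targets $z\in\mathbb R^n$. The learner chooses $w\in\mathbb R^m$ and the data generator chooses a matrix $\bar X$. Their costs are

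$$\sum_i c_{l,i}(\bar x_i^\top w-y_i)^2+\|w\|^2
\qquad\text{and}\qquad
\sum_i c_i(\bar x_i^\top w-z_i)^2+\|X-\bar X\|_F^2 .$$

The weights $c_{l,i}>0$ are public. The weights $c_i\ge0$ are private and follow a prior $q$ with finite means. By Lemma 1 of Großhans et al. (2013), the optimal response to $w$ is

$$\bar x_i=x_i-c_iu_i\,(x_i^\top w-z_i)\,w,\qquad u_i=\frac1{1+c_i\|w\|^2}. \tag{1}$$

It satisfies $\bar x_i^\top w-z_i=u_i(x_i^\top w-z_i)$. Since Equation 1 is linear in $(x_i,z_i)$, we may multiply $(x_i,y_i,z_i)$ by $\sqrt{c_{l,i}}$ and assume $c_{l,i}=1$. We write $S=X^\top X$ and $b=X^\top y$, and let $K$ be the condition number of $S+I$.

With $\bar X$ given by Equation 1, the *realized cost* and the *gain* of a model are

$$L(w)=\mathbb E\|\bar Xw-y\|^2+\|w\|^2,\qquad g(w)=\|y\|^2-L(w).$$

The gain is the improvement over the model $w=0$.

In Sections 3 to 5, we assume that $z=0$ and that each $c_i$ is distributed as one variable $c$. The dependence between instances is arbitrary. We write $\mu=\mathbb E c$ and $p=\Pr(c>0)$, and exclude the trivial cases $\mu=0$ and $b=0$. For $s\ge0$, define

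$$a_k(s)=\mathbb E(1+cs)^{-k},\qquad \delta(s)=1-\frac{a_1(s)^2}{a_2(s)},\qquad \rho(s)=\sqrt s\,a_1(s).$$

An attack on a model of squared norm $s$ shrinks its predictions by the factor $1/(1+cs)$. The number $\delta(s)\in[0,1)$ is the variance of this factor relative to its second moment. With $s=\|w\|^2$ and $v=a_1(s)w$, we have $\|v\|=\rho(s)\le\sqrt s$ and

$$g(w)=2a_1b^\top w-a_2w^\top Sw-s=2b^\top v-\frac{v^\top\left(S+I/a_2(s)\right)v}{1-\delta(s)}. \tag{2}$$

**Lemma 1 (Relative Variance).** *The function $\delta$ is nondecreasing, and*

$$\delta(s)\le1-a_1(s)\le\min\left\{p,\ \frac{\mu s}{1+\mu s}\right\}.$$

*If $p<1$ or $\rho$ is unbounded, then $\delta(s)\to p$ as $s\to\infty$.*

*Proof.* From $sa_k'=-k(a_k-a_{k+1})$ we obtain

$$s\left(\log (a_2/a_1^2)\right)'=2\left(a_3/a_2-a_2/a_1\right),$$

which is nonnegative by the Cauchy–Schwarz inequality. The bounds follow from $a_2\le a_1$, from $a_1\ge1-p$, and from Jensen's inequality.

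Both $a_1$ and $a_2$ tend to $1-p$, which gives the limit when $p<1$. If $p=1$ and $\rho$ is unbounded, then $\sqrt s\,\rho'=a_2-a_1/2$ is nonnegative at arbitrarily large $s$. At those points, $1-\delta\le2a_1\to0$. Monotonicity completes the proof. □

## 3. Equilibria and the Price of Doubt

In practice, the learner tunes her regularization before solving the game. We grant her a perfect choice.

**Definition 1 (Price of Doubt).** *For $\gamma>0$, a model $w$ is a $\gamma$-equilibrium if it minimizes*

$$w'\mapsto\mathbb E\|\bar Xw'-y\|^2+\gamma\|w'\|^2,$$

*where $\bar X$ is the optimal response to $w$. Let $\mathcal E$ be the set of all $\gamma$-equilibria for all $\gamma>0$. The price of doubt is*

$$P(X,y)=\frac{\max_w g(w)}{\sup_{w\in\mathcal E}g(w)}.$$

The 1-equilibria are the Bayesian equilibria of the original game. The $\gamma$-equilibria are those of the game with learner's costs $c_l/\gamma$. The maximum exists because $g(w)\le\|y\|^2-\|w\|^2$, and Theorem 1 will show that the denominator is positive.

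For $\kappa>0$, let $v_\kappa=(S+\kappa I)^{-1}b$ be the ridge regression model on the clean data, and let $G(\kappa)=b^\top v_\kappa$. Then

$$G(\kappa)=\max_v\left\{2b^\top v-v^\top(S+\kappa I)v\right\},\qquad G'(\kappa)=-\|v_\kappa\|^2. \tag{3}$$

**Lemma 2 (Characterization of Equilibria).** *A model $w$ with $s=\|w\|^2$ is a $\gamma$-equilibrium if and only if there is a $\kappa>0$ such that*

$$a_1(s)\,w=v_\kappa\qquad\text{and}\qquad\left(\kappa-\frac{\gamma}{a_2(s)}\right)\|v_\kappa\|^2=\delta(s)\,G(\kappa). \tag{4}$$

*In this case, $g(w)=G(\kappa)+(\gamma-1)s$.*

*Proof.* By convexity, $w$ is a $\gamma$-equilibrium exactly when

$$V=\gamma w+\sum_i\mathbb E\left[(u_ix_i^\top w-y_i)\bar x_i\right]$$

vanishes. At $w=0$ we have $V=-b\ne0$. For $w\ne0$, the vector $V$ vanishes exactly when it is both parallel and orthogonal to $w$.

Put $v=a_1w$. By Equation 1, $V$ differs from $Sv-b$ by a multiple of $w$. Hence $V$ is parallel to $w$ exactly when $(S+\kappa I)v=b$ for some real $\kappa$. Orthogonality means

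$$\gamma s+a_2w^\top Sw=b^\top v, \tag{5}$$

which implies $b^\top v>0$. Multiplying Equation 5 by $1-\delta$ and substituting $v^\top Sv=b^\top v-\kappa\|v\|^2$ turns it into

$$(\kappa-\gamma/a_2)\|v\|^2=\delta\, b^\top v.$$

This forces $\kappa>0$, and all steps are reversible. The formula for the gain follows from Equations 2 and 5. □

Equation 4 explains why doubt is costly. The *elasticity* $-\kappa G'(\kappa)/G(\kappa)$ of the clean fit must exceed $\delta(s)$ at any equilibrium. If the signal is spread thinly over many scales of the spectrum, the elasticity stays small over a long range of $\kappa$. Every equilibrium is then pushed beyond that range, where most of the fit has been lost.

## 4. Existence of Good Equilibria

We first bound how much fit can be lost while the elasticity is small. Consider functions

$$F(\tau)=\sum_{j=1}^k\frac{\lambda_j}{1+\tau/\sigma_j}
=\frac{F(0)}{1+\tau/\sigma_k}\prod_{j<k}\frac{1+\tau/\zeta_j}{1+\tau/\sigma_j}, \tag{6}$$

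where $\lambda_j>0$ and $0<\sigma_1<\zeta_1<\sigma_2<\dots<\zeta_{k-1}<\sigma_k$. The equivalence of the two forms is classical. The sum has a zero between any two consecutive poles, and the product has positive residues.

The elasticity $\eta=-\tau F'/F$ is the sum of the nonnegative terms

$$\eta_j(\tau)=\frac{\tau}{\tau+\sigma_j}-\frac{\tau}{\tau+\zeta_j}\quad(j<k),\qquad \eta_k(\tau)=\frac\tau{\tau+\sigma_k}.$$

For $j<k$, the term $\eta_j$ increases up to its *peak* at $\tau=\sqrt{\sigma_j\zeta_j}$ and decreases afterwards. Its maximum is $(\sqrt{\zeta_j}-\sqrt{\sigma_j})/(\sqrt{\zeta_j}+\sqrt{\sigma_j})$. We write $R(\delta)=(1+\delta)/(1-\delta)$.

**Lemma 3 (Decay under Small Elasticity).** *Let $0\le t\le T$, and suppose that $\eta\le\delta<1$ on $[t,T]$. Put $\Lambda=\min\{(\sigma_k/\sigma_1)^\delta,\,R(\delta)^{2(k-1)}\}$.*

*(a) If $t=0$, then $(1-\delta)F(0)\le\Lambda F(T)$.*

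*(b) If $t>0$, $\eta(t)=\delta$ and $\eta'(t)\le0$, then $(1+\delta)F(t)\le\Lambda F(T)$.*

*Proof.* If $\delta=0$, then $T=0$ and the claim is trivial. Let $\delta>0$ and $R=R(\delta)$. Each $\eta_j$ is at most $\delta$ on $[t,T]$. For $j=k$, this gives

$$T\le\sigma_k\,\delta/(1-\delta). \tag{7}$$

*The bound in terms of $k$.* Two positive numbers that have sum at least 1 and differ by at most $\delta$ have ratio at most $R$. Let $F_j$ be the $j$-th factor of the product in Equation 6. For $\tau\in[t,T]$, put $x=\tau/(\tau+\sigma_j)$ and $x'=\tau/(\tau+\zeta_j)$. Then $0\le x-x'\le\delta$ and

$$\frac{F_j(0)}{F_j(\tau)}=\frac{1-x'}{1-x},\qquad \frac{F_j(\tau)}{F_j(\infty)}=\frac{x}{x'}.$$

Up to the peak we have $x+x'\le1$, so the first ratio is at most $R$. From the peak on we have $x+x'\ge1$, so the second ratio is at most $R$. Therefore, within $[t,T]$, the decreasing function $F_j$ falls by a factor of at most $R$ on each side of its peak.

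By Equation 7, the remaining factor $1/(1+\tau/\sigma_k)$ falls by a factor of at most $1/(1-\delta)$. Hence $(1-\delta)F(t)\le R^{2k-2}F(T)$, as required in (a).

In (b), we have $\eta_k'(t)>0$, so $\eta_j'(t)<0$ for some $j<k$. This term has passed its peak, which saves one factor of $R$. Thus $(1-\delta)F(t)\le R^{2k-3}F(T)$, and multiplying by $R$ gives the claim.

*The bound in terms of $\sigma_k/\sigma_1$.* The function $\tau^\delta F(\tau)$ is nondecreasing on $[t,T]$.

For (a), let $t_0=\sigma_1\delta/(1-\delta)$. The sum in Equation 6 shows that $F(t_0)\ge(1-\delta)F(0)$. If $T\le t_0$, we are done. Otherwise, $F(t_0)\le(T/t_0)^\delta F(T)$, and $T/t_0\le\sigma_k/\sigma_1$ by Equation 7.

For (b), termwise differentiation gives $F''(t)\le2|F'(t)|/(\sigma_1+t)$. Therefore,

$$0\ge\frac{t\eta'(t)}{\eta(t)}=1+\delta-\frac{tF''(t)}{|F'(t)|}\ge1+\delta-\frac{2t}{\sigma_1+t},$$

which means $t\ge R\sigma_1$. With Equation 7, we obtain

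$$(1+\delta)F(t)\le(1+\delta)(T/t)^\delta F(T)\le(1+\delta)^{1-\delta}\delta^\delta\,(\sigma_k/\sigma_1)^\delta F(T).$$

Finally, $(1+\delta)^{1-\delta}\delta^\delta\le(1-\delta)(1+\delta)+\delta^2=1$ by the weighted AM–GM inequality. □

**Theorem 1 (Upper Bound).** *Let $w^\circ\ne0$ be any model, $s^\circ=\|w^\circ\|^2$ and $\delta^\circ=\delta(s^\circ)$. For some $\gamma\ge1$, there is a $\gamma$-equilibrium $w$ with $g(w)>0$ and*

$$g(w^\circ)\le\min\left\{K^{\delta^\circ},\ R(\delta^\circ)^{2(m-1)}\right\}g(w).$$

*If $s^\circ\le1/\mu$, then also $g(w^\circ)\le3g(w)$.*

*Proof.* For $s>0$, define the continuous functions

$$\kappa(s)=\min\{\kappa\ge1:\|v_\kappa\|\le\rho(s)\},$$

$$D(s)=\left(\kappa(s)-\frac1{a_2(s)}\right)\|v_{\kappa(s)}\|^2-\delta(s)\,G(\kappa(s)).$$

Suppose that $D(s)\ge0$. Then $\kappa(s)\ge1/a_2(s)>1$, so $\|v_{\kappa(s)}\|=\rho(s)$. Hence $w_s=v_{\kappa(s)}/a_1(s)$ has squared norm $s$. By Lemma 2, it is a $\gamma$-equilibrium for $\gamma=1+a_2(s)D(s)/\rho(s)^2\ge1$, and $g(w_s)\ge G(\kappa(s))>0$.

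As $s\to0$, we have $\kappa(s)\to\infty$ and $\delta(s)\to0$, so $D(s)/G(\kappa(s))\to1$. There is therefore a largest $s_1\in(0,s^\circ]$ with $D(s_1)\ge0$. We take $w=w_{s_1}$.

Put

$$\gamma^\circ=\frac1{a_2(s^\circ)},\qquad H=S+\gamma^\circ I,\qquad F(\tau)=G(\gamma^\circ+\tau),$$

$$\tau_0=\kappa(s^\circ)-\gamma^\circ,\qquad \tau_1=\kappa(s_1)-\gamma^\circ,\qquad v^\circ=a_1(s^\circ)w^\circ.$$

Since $\gamma^\circ\ge1$, the condition number of $H$ is at most $K$. Thus $F$ has the form of Equation 6 with $k\le m$ and $\sigma_k/\sigma_1\le K$. Equation 2 reads

$$g(w^\circ)=2b^\top v^\circ-\frac{v^{\circ\top}Hv^\circ}{1-\delta^\circ}. \tag{8}$$

*Case 1: $s_1=s^\circ$.* The vector $v=v_{\kappa(s^\circ)}$ has the same norm as $v^\circ$. By Equation 3, it maximizes $2b^\top v-v^\top Hv$ among vectors of that norm. Equation 8 also holds for $w$ and $v$, so

$$g(w^\circ)-g(w)\le\frac{\delta^\circ}{1-\delta^\circ}\left(v^\top Hv-v^{\circ\top}Hv^\circ\right)\le\frac{\delta^\circ}{1-\delta^\circ}\left(1-\frac1K\right)v^\top Hv.$$

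The inequality $D(s^\circ)\ge0$ gives

$$v^\top Hv=F(\tau_0)-\tau_0\|v\|^2\le(1-\delta^\circ)F(\tau_0)\le(1-\delta^\circ)g(w).$$

Hence $g(w^\circ)/g(w)\le1+\delta^\circ(1-1/K)$. This is at most $1+\delta^\circ\ln K\le K^{\delta^\circ}$. It equals 1 when $m=1$, and it never exceeds $\min\{2,R(\delta^\circ)\}$. All claims follow.

*Case 2: $s_1<s^\circ$.* Now $D(s_1)=0$, $g(w)=F(\tau_1)$, and $D\le0$ on $[s_1,s^\circ]$. Every $\tau$ between $\tau_0$ and $\tau_1$ equals $\kappa(s)-\gamma^\circ$ for some $s\in[s_1,s^\circ]$. Since $1/a_2$ and $\delta$ are nondecreasing,

$$-\tau F'(\tau)\le\left(\kappa(s)-\frac1{a_2(s)}\right)\|v_{\kappa(s)}\|^2\le\delta(s)F(\tau)\le\delta^\circ F(\tau).$$

Thus $\eta\le\delta^\circ$ between $\tau_0$ and $\tau_1$. Let $T=\max\{0,\tau_0,\tau_1\}$, so that $g(w)\ge F(T)$. Let $t\in[0,T]$ be minimal such that $\eta\le\delta^\circ$ on $[t,T]$. Then $t\le\max\{0,\tau_0\}$.

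If $t=0$, maximizing Equation 8 over all $v^\circ$ gives $g(w^\circ)\le(1-\delta^\circ)F(0)$, and Lemma 3(a) applies.

If $t>0$, minimality gives $\eta(t)=\delta^\circ$ and $\eta'(t)\le0$. Moreover, $\tau_0\ge t>0$, so $\kappa(s^\circ)>1$ and $\|v^\circ\|^2=|F'(\tau_0)|\le|F'(t)|$. By Equations 3 and 8,

$$g(w^\circ)\le 2b^\top v^\circ-v^{\circ\top}Hv^\circ\le F(t)+t\|v^\circ\|^2\le(1+\delta^\circ)F(t),$$

and Lemma 3(b) applies.

Finally, let $s^\circ\le1/\mu$. Lemma 1 gives $\delta(s_1)/\rho(s_1)^2\le\mu(1+\mu s_1)\le2\mu$. Together with $D(s_1)=0$, this yields

$$\tau_1\le\kappa(s_1)-1/a_2(s_1)\le2\mu F(\tau_1).$$

Since $\|v^\circ\|^2\le1/\mu$, we obtain $g(w^\circ)\le F(\tau_1)+\tau_1\|v^\circ\|^2\le3g(w)$. □

Applying Theorem 1 to a maximizer of $g$ and using $\delta\le p$ gives the following result.

**Corollary 1 (Bounds on the Price).** *We always have $P\le K^p$. If $p<1$, then $P\le R(p)^{2(m-1)}$. If $c$ is constant, or if $S$ is a multiple of the identity, then $P=1$.*

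In particular, a learner who knows the cost attains the Stackelberg value at an equilibrium by adjusting one regularization parameter.

## 5. Worst-Case Games

We now show that the bounds are tight for every prior with $0<p<1$. All our examples have $X=\operatorname{diag}(\sqrt{\sigma_j})$. Let $g_0(w)=g(w)+\|w\|^2$ be the gain in squared error alone.

Replacing $(X,y)$ by $(\theta X,\theta y)$ turns $\gamma$-equilibria into $\theta^2\gamma$-equilibria, so it leaves $\mathcal E$ unchanged. It changes the gain into $\theta^2g_0(w)-\|w\|^2$. Hence, for every $w^\circ$,

$$\liminf_{\theta\to\infty}P(\theta X,\theta y)\ge \frac{g_0(w^\circ)}{\sup_{w\in\mathcal E}g_0(w)}. \tag{9}$$

Let $\eta$ denote the elasticity of $G$. By Lemma 2, each $w\in\mathcal E$ has parameters $s$ and $\kappa$ with

$$\sqrt s\ge\rho(s)=\|v_\kappa\|\qquad\text{and}\qquad\eta(\kappa)>\delta(s). \tag{10}$$

With $f_j=\sigma_j/(\sigma_j+\kappa)$, Equation 2 gives

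$$g_0(w)=\sum_jy_j^2\left(2f_j-\frac{f_j^2}{1-\delta(s)}\right)\le G(\kappa)-\kappa G'(\kappa)\le 2G(\kappa). \tag{11}$$

**Lemma 4 (Construction of Games).** *Let $0<p<1$ and $\varepsilon>0$. Let $F$ have the form of Equation 6 with $k\ge2$ and $F(0)=1$, and let its elasticity be smaller than $p$ on $[0,T]$, where $T>0$. Then there are data with $k$ features and $K\le\sigma_k/\sigma_1$ with the following properties.*

*The ridge model $(S+I)^{-1}b$ has gain at least $(1-p-\varepsilon)\|y\|^2$, and its cost on clean data is at most $\varepsilon\|y\|^2$. Every $w\in\mathcal E$ satisfies*

$$\frac{g_0(w)}{\|y\|^2}\le\min\left\{(1+p)F(T),\ (1-p)\lambda_k+\frac{2\sigma_{k-1}}T\right\}+\varepsilon.$$

*Proof.* Take $y_j=r\sqrt{\lambda_j}$, so that $G=r^2F$ and $\|y\|=r$. Choose $\beta\in[p-\varepsilon,p)$ with $\eta\le\beta$ on $[0,T]$, and put $T'=\max\{T,\,2\sigma_k/(1-p)\}$. By Lemma 1, we can choose $r$ so large that $\delta(r^2|F'(T')|)\ge\beta$.

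By Equation 10, any equilibrium with $\kappa\le T'$ has $\eta(\kappa)>\delta(s)\ge\beta$. Consequently, every equilibrium has $\kappa>T$. Since $G-\kappa G'$ is decreasing, Equation 11 gives the first bound.

For the second bound, consider the brackets in Equation 11. For $j<k$, the bracket is at most $2f_j\le2\sigma_{k-1}/T$. For $j=k$, it is at most $1-\delta(s)\le1-\beta$ if $\kappa\le T'$, and at most $2f_k\le1-p$ otherwise.

Now scale the data by $\theta\to\infty$, which preserves these bounds. The ridge model converges to $X^{-1}y$, so its relative cost on clean data tends to zero. Its relative gain tends to $\mathbb E(2u_1-u_1^2)\ge1-p$. □

**Theorem 2 (Exact Price of Doubt).** *Fix any prior with $0<p<1$.*

*(a) The supremum of $P$ over all data with $m$ features is $\left(\frac{1+p}{1-p}\right)^{2(m-1)}$.*

*(b) The supremum of $P$ over all data with $K\le K_0$ is at most $K_0^p$ and at least $(pK_0/22)^p\ge K_0^p/22$.*

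*Proof.* The upper bounds are in Corollary 1. Since $P\ge1$, we may assume $m\ge2$ in (a) and $pK_0>22$ in (b).

(a) Fix $\alpha\in(0,p)$ and let $Z=R(\alpha)^2$. For large $N$, define $F$ by the product in Equation 6 with $F(0)=1$ and

$$k=m,\qquad\sigma_j=N^{2j},\qquad\zeta_j=Z\sigma_j.$$

Let $T=N^{2m-1}$. For $j<m$, the maximum of $\eta_j$ is $\alpha$. Outside the interval $(N^{2j-1},N^{2j+1})$, we have $\eta_j\le\min\{\tau/\sigma_j,\,\zeta_j/\tau\}\le Z/N$. These intervals are disjoint, and $\eta_m\le1/N$ on $[0,T]$. Hence $\eta\le\alpha+mZ/N<p$ on $[0,T]$.

As $N\to\infty$, we have $2\sigma_{m-1}/T=2/N\to0$ and

$$\lambda_m=\prod_{j<m}\frac{1-\sigma_m/\zeta_j}{1-\sigma_m/\sigma_j}\longrightarrow Z^{-(m-1)}.$$

By Lemma 4, the supremum of $P$ is at least $Z^{m-1}$. Now let $\alpha\to p$.

(b) Fix $\alpha<p$ with $A=\alpha K_0/2>1$, and let $T=A/(1-\alpha)$. With $h=(A-1)/N$, define $F$ by $F(0)=1$ and

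$$\sigma_j=1+(j-1)h,\qquad\zeta_j=\sigma_j+\alpha h\quad(j\le N),\qquad\sigma_{N+1}=K_0.$$

The contributions of the indices $j\le N$ to $\log F$ and to $\eta$ are Riemann sums. As $N\to\infty$, uniformly on $[0,T]$,

$$F(\tau)\to\left(\frac{1+\tau/A}{1+\tau}\right)^{\alpha}\frac1{1+\tau/K_0},\qquad
\eta(\tau)\to\frac{\alpha\tau}{\tau+1}-\frac{\alpha\tau}{\tau+A}+\frac\tau{\tau+K_0}.$$

For $\tau\le T$ we have $\tau+A\le\alpha(\tau+K_0)$, so the limit of $\eta$ is at most $\alpha<p$. Since $T\ge A$, the limit of $F(T)$ is at most $(2/A)^\alpha(1-\alpha)/(1-\alpha/2)$. Applying Lemma 4 and letting $\alpha\to p$ yields

$$\sup P\ge\frac{1-p/2}{1+p}\left(\frac{pK_0}4\right)^p\ge\left(\frac{pK_0}{8e}\right)^p,$$

where we used $1-p/2\ge2^{-p}$ and $1+p\le e^p$. Finally, $8e<22$, and $(p/22)^p$ decreases to $1/22$ on $(0,1]$. □

In both constructions, the model that beats all equilibria is plain ridge regression. The loss also arises within the simultaneous game. Suppose that all instances share one draw of $c$ and that the learner is told its value. Her equilibrium gain is then always nonnegative, and it is at least $(1-\varepsilon)\|y\|^2$ when $c=0$. Thus complete information beats the Bayesian equilibrium by the same factors.

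We turn to priors without an atom at zero. Here the price is governed by the probability of very weak adversaries.

**Theorem 3 (Classification of Priors).** *Let $\Pr(c=0)=0$ and $\bar\rho=\sup_s\rho(s)$.*

*(a) If $\Pr(c\le t)=O(\sqrt t)$ as $t\to0$, then $\bar\rho<\infty$, and $P\le6\bar\rho\sqrt\mu$ for all data.*

*(b) Otherwise, $P$ is unbounded on data with two features.*

*Proof.* We have $\Pr(c\le1/s)\le2a_1(s)$ and

$$a_1(s)=\int_0^\infty\frac{\Pr(c\le x/s)}{(1+x)^2}\,dx.$$

Therefore, $\bar\rho$ is finite if and only if $\Pr(c\le t)=O(\sqrt t)$.

(a) Lemma 1 gives $\rho(1/\mu)\ge1/(2\sqrt\mu)$, so $\alpha=1/(2\bar\rho\sqrt\mu)$ is at most 1. Let $w^*$ maximize $g$, and put $s^*=\|w^*\|^2$. If $s^*\le1/\mu$, Theorem 1 gives $P\le3$.

Otherwise, since $\alpha\rho(s^*)\le\rho(1/\mu)$, there is an $s^\circ\le1/\mu$ with $\rho(s^\circ)=\alpha\rho(s^*)$. Let $w^\circ$ be the positive multiple of $w^*$ with squared norm $s^\circ$. Passing from $w^*$ to $w^\circ$ multiplies $v$ in Equation 2 by $\alpha$, and increases neither $\delta$ nor $1/a_2$. Hence $g(w^\circ)\ge\alpha g(w^*)$, and Theorem 1 gives $P\le3/\alpha$.

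(b) Fix $N\ge2$. By Lemma 1, there is an $r>0$ with $\delta(r^2)\ge1-1/(4N+4)$. Let $s^*$ be the smallest solution of $\rho(s^*)=Nr$, and put $\delta^*=\delta(s^*)$. Then $s^*\ge r^2$, so $\delta^*>1/2$. Choose diagonal data with

$$\sigma_1=\frac{1-\delta^*}{N\delta^*},\qquad\sigma_2=1,\qquad b=(r/\delta^*,\ 2r)^\top.$$

We show that Equation 10 has no solution with $\kappa\le1$.

If $\kappa\le1/N$, the first coordinate of $v_\kappa$ is at least $Nr$, so $s\ge s^*$. Then

$$\eta(\kappa)\le\frac{\kappa}{\sigma_1+\kappa}\le\delta^*\le\delta(s).$$

If $1/N<\kappa\le1$, the second coordinate of $v_\kappa$ is at least $r$, so $s\ge r^2$. Moreover, $G(\kappa)\le4r^2(N+1)$. Then

$$1-\eta(\kappa)=\frac{v_\kappa^\top Sv_\kappa}{G(\kappa)}\ge\frac1{4N+4}\ge1-\delta(s).$$

Hence every equilibrium has $\kappa>1$, and $g_0\le2G(1)\le12r^2$ on $\mathcal E$. On the other hand, the model $w^\circ=(\sqrt{s^*},0)^\top$ has

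$$g_0(w^\circ)=\frac{2Nr^2}{\delta^*}-\frac{\sigma_1N^2r^2}{1-\delta^*}=\frac{Nr^2}{\delta^*}.$$

By Equation 9, the supremum of $P$ is at least $N/12$ for every $N$. □

Adding zero columns extends (b) to every $m\ge2$. Großhans et al. (2013) use gamma priors, for which the transition is abrupt.

**Corollary 2 (Gamma Priors).** *Let $c$ be gamma distributed. If $\operatorname{Var}c\le2\mu^2$, then $P<8$ for all data. Otherwise, $P$ is unbounded on data with two features.*

*Proof.* The shape is $\nu=\mu^2/\operatorname{Var}c$, and $\Pr(c\le t)$ has order $t^\nu$ as $t\to0$. For $\nu<1/2$, apply Theorem 3(b). For $\nu\ge1/2$,

$$a_1(s)=\int_0^\infty e^{-x}\left(1+\frac{\mu sx}{\nu}\right)^{-\nu}dx\le\int_0^\infty \frac{e^{-x}}{\sqrt{2\mu sx}}\,dx=\sqrt{\frac{\pi}{2\mu s}}.$$

Theorem 3(a) gives $P\le6\sqrt{\pi/2}<8$. □

## 6. General Targets and Priors

We now allow any target vector $z$ and any prior with finite means, and we do not tune the regularizer. Let $J=\min_w\{\|Xw-y\|^2+\|w\|^2\}$ be the learner's cost without an adversary. Put $M=\|y\|+\|z\|$, and measure the strength of the attack by

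$$\epsilon=\max_i\ \mathbb E\,\frac{4M^2c_i}{1+4M^2c_i}\ \le\ \max_i\ \min\left\{\Pr(c_i>0),\ 4M^2\,\mathbb Ec_i\right\}.$$

**Theorem 4 (Additive Bound).** *Every Bayesian regression game has a Bayesian equilibrium $w$ with*

$$L(w)\le J+627\,\epsilon M^2\min\{m,\ 1+\log_2K\}.$$

*Proof.* If $\epsilon=0$, the ridge model is such an equilibrium. If $\epsilon\ge1/9$, take any equilibrium. One exists for every prior with finite means (Großhans et al., 2013, Theorem 1), and it has $L(w)\le\|y\|^2$ because the learner could deviate to 0. So let $0<\epsilon<1/9$.

Put $H=S+I$, $r=Xw-z$, $d=z-y$, and

$$\xi_i(w)=r_i\,\mathbb E(1-u_i),\qquad\tau(w)=-\sum_i\mathbb E\left[c_iu_ir_i(u_ir_i+d_i)\right].$$

These functions are continuous in $w$. By Equation 1, the learner's first-order condition is

$$(H+\tau I)w=X^\top(y+\xi). \tag{12}$$

On the ellipsoid $w^\top Hw\le4M^2$, we have $\|r\|\le3M$ and $\mathbb E(1-u_i)\le\epsilon$. Since $c_iu_i\|w\|^2=1-u_i$, it follows that

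$$\|\xi\|\le3\epsilon M,\qquad|\tau|\,\|w\|^2\le12\epsilon M^2. \tag{13}$$

*Finding the equilibrium.* Let $T$ be the smallest $t>0$ at which $\psi(t)=t\|(H+tI)^{-1}b\|^2$ equals $16\epsilon M^2$. Set $T=\infty$ if there is none. Let $\tilde\tau$ be $\tau$ clipped to $[-T,T]$, and put $V(w)=(H+\tilde\tau I)w-X^\top(y+\xi)$. On the boundary of the ellipsoid,

$$w^\top V(w)\ge4M^2-12\epsilon M^2-2M(M+3\epsilon M)>0.$$

By Brouwer's theorem, $V$ has a zero $w$ in the ellipsoid.

Suppose that $|\tilde\tau|=T$ at this zero. Then $\|w\|\ge\|(H+TI)^{-1}X^\top(y+\xi)\|$. Since $\sqrt T\,\|(H+TI)^{-1}X^\top\|\le1/2$, we obtain

$$\sqrt T\,\|w\|\ge4\sqrt\epsilon M-\tfrac32\epsilon M\ge\tfrac72\sqrt\epsilon M.$$

This contradicts Equation 13. Hence $|\tau|<T$, and $w$ solves Equation 12.

*Bounding its cost.* Work in an eigenbasis of $H$ with eigenvalues $h_j$. By convexity, $(u_ir_i+d_i)^2\le(r_i+d_i)^2+(1-u_i)d_i^2$. Therefore,

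$$L(w)\le \|Xw-y\|^2+\|w\|^2+\epsilon M^2=J+\epsilon M^2+\sum_j\frac{(h_jw_j-b_j)^2}{h_j}.$$

Let $e=X^\top\xi$. Then $(h_j+\tau)w_j=b_j+e_j$ and $\sum_je_j^2/h_j\le\|\xi\|^2\le\epsilon M^2$.

If $h_j\ge|\tau|/2$, the $j$-th summand equals $(e_j-\tau w_j)^2/h_j\le2e_j^2/h_j+4|\tau|w_j^2$. Otherwise, $h_j<T$ and $|h_j+\tau|\ge h_j$. Then $|h_jw_j|\le|b_j+e_j|$, and the summand is at most $(8b_j^2+2e_j^2)/h_j$. With Equation 13, this gives

$$L(w)\le J+51\epsilon M^2+8\sum_{h_j<T}\frac{b_j^2}{h_j}.$$

Cover the eigenvalues below $T$ greedily by intervals $[t,2t)$ whose left endpoints are such eigenvalues. At most $\min\{m,1+\log_2K\}$ intervals are needed. On each of them, $th_j/(h_j+t)^2\ge2/9$, so

$$\sum_{h_j\in[t,2t)}\frac{b_j^2}{h_j}\le\frac92\,\psi(t)\le72\epsilon M^2.$$

The claim follows, because $51+8\cdot72=627$. □

Both terms of the minimum are needed. In the games of Theorem 2, we have $\epsilon\le p$, and $J/M^2$ is arbitrarily small. Up to an arbitrarily small error, every equilibrium in part (a) has $L/M^2\ge1-e^{-pm}$. This has order $pm$ when $pm\le1$. Likewise, every equilibrium in part (b) has $L/M^2\ge1-(22/(pK_0))^p$. This has order $p\log K_0$ when $K_0\ge(22/p)^2$ and $p\ln K_0\le1$.

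## 7. Conclusion

Earlier work established when Bayesian regression games have equilibria and how to compute them. We have determined how good these equilibria are. For the zero target and a known common cost, a tuned equilibrium is an optimal linear model. If the adversary is active only with probability $p$, each additional feature can cost exactly a factor of $\left(\frac{1+p}{1-p}\right)^2$, up to a total of order $K^p$. The loss is bounded over all data precisely when $\Pr(c\le t)=O(\sqrt t)$. A prior that admits very weak adversaries can thus make equilibrium play much worse than ignoring the adversary.

These are worst-case results about exact equilibria. They do not contradict the favorable measurements of Großhans et al. (2013), which concern particular data and a Taylor approximation of the game. For general targets and instance-specific priors, we have determined the order of the additive loss; the exact multiplicative price in that setting remains open.
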